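\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Checksum Codes and the Shannon Capacity\\ Certified by a Gao Gadget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gao's lower bound on $\Theta(C_7)$ comes from iterated products of a
gadget with parameters $(a,t,s,o,h,v)$. We ask how far above its code
size $a$ a gadget forces the Shannon capacity, when every construction
is allowed. Put $e=s-a+t$ and assume $0<e\leq\min(t,h,v)$. Up to
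absolute constants, the answer is $e^2/(h+v)$ when $h=v$, and
$t^2/\min(h,v)$ when $s=a$. The latter can exceed the gain of Gao's
recursion by an unbounded factor. When $t/a\to0$ and
$h/a,v/a\to1/2$, we also find the leading constant for infinitely many
limiting ratios $e/t$: codes built from checksums attain the excess of
the Lov\'asz number over $a$ asymptotically. Finally, for $s=a$ and
$h=v$ with $h/a$ fixed, Gao's recursion is optimal to second order in
$t/a$ at each fixed length. We do not improve the numerical bound for
$C_7$.
\end{abstract}

\section{Introduction}

Two vertices of a graph $G$ are \textit{confusable} if they are equal
or adjacent. In the strong power $G^n$, two words are confusable if
they are confusable in every coordinate. With $\alpha$ the independence
number, the Shannon capacity~\cite{shannon1956} is
\[
\Theta(G)=\sup_{n\geq1}\alpha(G^n)^{1/n}.
\]
It is at most the Lov\'asz number $\vartheta(G)$~\cite{lovasz1979}.

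Itty et al.~\cite{itty2026} improved on the square of the $367$-word
code of Polak and Schrijver~\cite{polak2019} in $C_7^5$.
Gao~\cite{gao2026} extracted from their construction the notion of a
\textit{gadget}, proved a product lemma for gadgets, and obtained
$\Theta(C_7)>3.258789$. Buys, Polak, and Zuiddam~\cite{buys2026} used
the lemma to improve the bounds for seven odd cycles.
Tandon~\cite{tandon2026} refined the recursion to reach
$\Theta(C_7)>3.258832$, and a conditional bound of $3.258852$, based on
a matching construction of Abdul-Hadi, is reported
in~\cite{pulikkoonattu2026}.

These works optimize constructions for particular gadgets. Here we
study the best possible bound as a function of the parameters.
Informally, a gadget has a code of size $a$, of which $t$ points can be
placed in either of two ways. It also has an auxiliary code of size
$s=o+h+v$, in which $h$ points conflict only with the first placement,
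$v$ only with the second, and $o$ with neither
(Definition~\ref{def:gadget}). We call
\[
e=s-(a-t)
\]
the \textit{surplus}, and we call the tuple $(a,t,s,o,h,v)$
\textit{admissible} if $0<e\leq\min(t,h,v)$. The upper restrictions on
$e$ are automatic when $a=\alpha(G)$. One application of Gao's lemma
gives
\begin{equation}\label{eq:square}
\alpha(G^2)\geq a^2+t(2e-t).
\end{equation}
To each admissible tuple we attach in Section~\ref{sec:gadgets} a
\textit{model graph} $\Gamma$, which has $\alpha(\Gamma)=a$ and carries
a gadget with that tuple. No argument that uses only the tuple can
prove a bound above $\Theta(\Gamma)$.

\begin{theorem}\label{thm:order}
Let $G$ carry a gadget with an admissible tuple, and let $\Gamma$ be
the model graph of the tuple.
\begin{enumerate}
\item[(a)] $\displaystyle\Theta(G)\geq a+\frac{e^2}{34(h+v)}$.
\item[(b)] If $s=a$, so that $e=t$, then
$\displaystyle\Theta(G)\geq a+\frac{t^2}{120\min(h,v)}$.
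\item[(c)] $\displaystyle\Theta(\Gamma)\leq\vartheta(\Gamma)\leq
a+\frac{3e^2}{2\min(h,v)}$.
\end{enumerate}
\end{theorem}

The code sizes in Gao's recursion depend only on $(a,t,s,o)$. By (c)
with $|h-v|\leq1$, every bound of that kind gains at most
$9e^2/(2(h+v))$ over $a$. So (a) has the best order among such bounds,
even for $e\leq t/2$, where \eqref{eq:square} gains nothing. Part (b)
has the best order among all bounds from the full tuple. Its gain
exceeds that of the recursion by an unbounded factor as $h/v\to\infty$.

Our main result determines leading constants.

\begin{theorem}\label{thm:main}
Consider a sequence of graphs $G$ carrying gadgets with admissible
tuples such that $t/a\to0$ and $e/t\to\varepsilon$.
\begin{enumerate}
\item[(a)] For every integer $m\geq1$,
\[
\liminf\frac{\Theta(G)-a}{t^2/a}\geq
\frac1m\Bigl(\varepsilon-\frac1{m+1}\Bigr).
\]
\item[(b)] Suppose also that $h/a\to1/2$ and $v/a\to1/2$. If
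$\varepsilon=(2m+1)/(m+1)^2$ for an integer $m\geq1$, then the model
graphs satisfy
\[
\Theta(\Gamma)-a\sim\vartheta(\Gamma)-a\sim\frac{t^2}{(m+1)^2a}.
\]
If $\varepsilon=0$, then both differences are asymptotic to
$e^2/(4a)$.
\end{enumerate}
\end{theorem}

A special case can be stated without gadgets.

\begin{corollary}\label{cor:pentagon}
Fix $m\geq1$. Replace the vertices of $C_5$, in cyclic order, by
independent sets of sizes
\[
N,\quad(m+1)^2,\quad(m+1)^2,\quad N,\quad2N-2m-1,
\]
and its edges by complete bipartite graphs. As $N\to\infty$, this graph
has $\alpha=2N+m^2$ and
\[
\Theta-\alpha\sim\vartheta-\alpha\sim\frac{(m+1)^2}{2N}.
\]
\end{corollary}

For $m=1$ the lower bound already follows from Shannon's two-letter
code. This is the familiar tightness that comes from
self-complementarity; see \cite{lovasz1979,marton1993}. That code gives
only half of the true gain for $m=2$, and no gain for $m\geq3$. The
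codes we use have lengths tending to infinity with $N$.

The gadgets used in~\cite{gao2026,buys2026} have $s=a$. For balanced
gadgets of this kind, the recursion is optimal in the following sense.

\begin{theorem}\label{thm:fixed}
Fix $k\geq1$ and $0<\lambda\leq1$. Consider admissible tuples with
$s=a$ and $h=v=\lambda a/2$. Let $M_k$ be the code size that Gao's
lemma produces from $k$ copies of the gadget along any product tree.
Then both $M_k$ and $\alpha(\Gamma^k)$ equal
\[
a^k+\frac{\E\lfloor N_k/2\rfloor}{\lambda^2}\,t^2a^{k-2}
+O_{k,\lambda}(t^3a^{k-3}),
\]
where $N_k$ is binomial with parameters $k$ and $\lambda$.
\end{theorem}

Theorem~\ref{thm:order} is proved in Sections~\ref{sec:checksum}
through~\ref{sec:upper}, Theorem~\ref{thm:main} and its corollary in
Section~\ref{sec:many}, and Theorem~\ref{thm:fixed} in
Section~\ref{sec:fixed}.

\section{Gadgets and patterns}\label{sec:gadgets}

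Write $A\perp A'$ if no point of $A$ is confusable with a point of
$A'$. We recall Gao's definition, using signs in place of the labels
H and V.

\begin{definition}[Gadget~\cite{gao2026}]\label{def:gadget}
A gadget in $G$ is given by the following.
\begin{enumerate}
\item An independent set $I$ of size $a$.
\item Disjoint pairs $(r_i,q_i)$, $1\leq i\leq t$, where $q_i\notin I$
and $r_i$ is the only point of $I$ confusable with $q_i$.
\item A partition of these $2t$ points into independent sets $P^+$ and
$P^-$, each meeting every pair.
\item An independent set $X$ of size $s$, no point of which is
confusable both with a point of $P^+$ and with a point of $P^-$.
\end{enumerate}
Let $X^\pm$ be the set of points of $X$ confusable with a point of
$P^\pm$, and let $X^0$ be the rest of $X$. Put
$(o,h,v)=(|X^0|,|X^+|,|X^-|)$.
\end{definition}

Put $B=I\setminus\{r_1,\ldots,r_t\}$ and $b=|B|=a-t$, so that $s=b+e$.
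The sets $B,P^+,P^-,X$ are independent, and
\begin{equation}\label{eq:relations}
B\perp P^\pm,\qquad X^0\perp P^\pm,\qquad
X^+\perp P^-,\qquad X^-\perp P^+.
\end{equation}
Our constructions use only these facts and the sizes of the sets. In
particular, $X$ and $(X\setminus X^\pm)\cup P^\pm$ are independent sets
of sizes $a+e-t$, $a+e-h$, and $a+e-v$. This explains the definition of
admissibility. From now on all tuples are admissible, so $b=s-e>0$.

\begin{definition}[Model graph]
The graph $\Gamma$ has disjoint vertex classes $B,P^+,P^-,X^0,X^+,X^-$
of sizes $b,t,t,o,h,v$. Its edges are a perfect matching between $P^+$
and $P^-$, all pairs between $B$ and $X^0\cup X^+\cup X^-$, and all
pairs between $X^\sigma$ and $P^\sigma$ for $\sigma=\pm$.
\end{definition}

The model graph carries a gadget with $I=B\cup P^+$. An independent set
that meets $B$ has at most $b+t$ points. One that avoids $B$ has at
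most $\max(s,s-h+t,s-v+t)$ points. Hence $\alpha(\Gamma)=a$.

\begin{definition}[Pattern]
Let $\Gamma_0$ be the graph on six symbols formed by the pentagon
$B,X^+,P^+,P^-,X^-$ and a pendant vertex $X^0$ attached to $B$. A
\textit{pattern} is a vertex of $\Gamma_0^n$. Its \textit{weight} is
the product of the sizes of its symbols. Its \textit{support} is the
set of positions holding $P^+$ or $P^-$. Its \textit{marks} are the
positions holding $X^+$ or $X^-$. Let $W_n$ be the largest total weight
of an independent family of patterns.
\end{definition}

\begin{lemma}\label{lem:patterns}
We have $\alpha(G^n)\geq W_n=\alpha(\Gamma^n)$.
\end{lemma}

\begin{proof}
Read a pattern as a Cartesian product of independent sets of $G$.
Nonconfusable symbols stand for sets in the relation $\perp$. An
independent family of patterns therefore gives an independent set in
$G^n$ whose size is the total weight. This applies to $\Gamma$ as well.

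Conversely, take an independent set in $\Gamma^n$. Independently in
each coordinate, select a uniform matched pair from $P^+\cup P^-$ and a
uniform vertex from each other nonempty class. The words that use only
selected vertices give an independent family of patterns. Each word
survives with probability equal to the reciprocal of the weight of its
pattern. So the expected weight of the family is the size of the
independent set.
\end{proof}

Since $\exp(x)\geq1+x$, it follows that
\begin{equation}\label{eq:root}
\Theta(G)\geq a+\frac an\log\frac{W_n}{a^n}.
\end{equation}
If two confusable patterns have supports $S,S'$ and sets of marks
$Y,Y'$, then
\begin{equation}\label{eq:supports}
S'\subseteq S\cup Y\qquad\text{and}\qquad S\subseteq S'\cup Y'.
\end{equation}

Suppose that a pattern holds $X^\sigma$ at position $y$. A position $z$
of its support \textit{follows} $y$ if it holds $P^\sigma$ when $z>y$,
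and $P^{-\sigma}$ when $z<y$. On two coordinates, this is the rule
behind Shannon's pentagon code and the constructions
of~\cite{itty2026,gao2026}.

\begin{lemma}\label{lem:exchange}
If $z$ follows $y$ in one pattern and $y$ follows $z$ in another, then
the two patterns are not confusable.
\end{lemma}

\begin{proof}
Say $y<z$. At $(y,z)$ the patterns read $(X^\sigma,P^\sigma)$ and
$(P^{-\tau},X^\tau)$. The first position separates them if
$\sigma=\tau$, and the second does otherwise.
\end{proof}

We shall also use a telescoping identity. If $x+x'=s$, then
\begin{equation}\label{eq:scan}
x^K+x'\sum_{i=1}^Kx^{i-1}b^{K-i}
=b^K+e\sum_{i=1}^Kx^{i-1}b^{K-i}.
\end{equation}

\section{The checksum lemma}\label{sec:checksum}

The product code $I^n$ uses every support. Replacing $B$ by $X$ at a
position $y$ multiplies the weight on a support $S$ by $1+e/b$, at the
price of giving up the support $S\cup\{y\}$. We arrange for many
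supports to share this price. The tool is the checksum of Varshamov and
Tenengolts~\cite{vt1965}.

\begin{lemma}\label{lem:checksum}
For all integers $\ell,m\geq1$,
\[
\frac{W_{m\ell}}{a^{m\ell}}\geq\frac m{m+1}(1+\gamma_\ell),
\qquad\text{where}\quad
\gamma_\ell=\frac ea\sum_{i=0}^{\ell-1}\Bigl(\frac{o+t}a\Bigr)^i.
\]
\end{lemma}

\begin{proof}
Split the $n=m\ell$ positions into intervals $J_1,\ldots,J_m$ of length
$\ell$, and put $c(S)=\sum_jj|S\cap J_j|$. Fix a residue $r$ modulo
$m+1$. Supports with $c(S)\equiv r$ are omitted. For any other $S$,
there is a unique $j\in\{1,\ldots,m\}$ with $c(S)+j\equiv r$. Let
$y_1<\cdots<y_K$ be the points of $J_j\setminus S$. Include the
following patterns with support $S$, placing $B$ in all unspecified
positions.
\begin{enumerate}
\item The pattern with $X^0$ at $y_1,\ldots,y_K$ and $P^+$ on $S$.
\item For each $i\leq K$ and each sign $\sigma$, the pattern with $X^0$
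at $y_1,\ldots,y_{i-1}$ and $X^\sigma$ at $y_i$, in which all of $S$
follows $y_i$.
\end{enumerate}

Two of these patterns with the same support hold different symbols from
$\{X^0,X^+,X^-\}$ at some $y_i$, so they are not confusable. Suppose
that two patterns with supports $S\neq S'$ are confusable, and say
$S'\not\subseteq S$. By \eqref{eq:supports}, $S'\setminus S=\{y\}$,
where $y$ is the mark of the first pattern. The support $S\cup\{y\}$
has checksum $r$ and was omitted, so $S\not\subseteq S'$. Hence
$S\setminus S'=\{y'\}$, where $y'$ is the mark of the second pattern.
This contradicts Lemma~\ref{lem:exchange}. The family is thus
independent.

By \eqref{eq:scan}, the weight on the support $S$ is
\[
t^{|S|}b^{n-|S|}+e\sum_{i=1}^Kt^{|S|}o^{i-1}b^{n-|S|-i}.
\]
Sum this expression over all $S$, keeping $j$ fixed. The first terms
give $a^n$. The terms in which $y_i$ is the $u$-th point of $J_j$ give
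$e(o+t)^{u-1}a^{n-u}$. The sum is therefore $a^n(1+\gamma_\ell)$. As
$r$ runs through its $m+1$ values, each pair $(S,j)$ occurs exactly
once. Some $r$ attains at least the average weight.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}(a)]
Put $\rho=h+v$, so that $2e\leq\rho\leq a$ and $o+t=a-\rho+e$. Take
$\ell=\lceil a/\rho\rceil\leq2a/\rho$. Bernoulli's inequality gives
\[
\gamma_\ell\geq\frac{e\ell}a\Bigl(1-\frac{(\ell-1)\rho}{2a}\Bigr)
\geq\gamma,\qquad\text{where}\quad
\gamma=\frac{e\ell}{2a}\leq\frac12.
\]
Take $m=\lceil3/\gamma\rceil\leq7/(2\gamma)$. Then
\[
\log\Bigl(\frac m{m+1}(1+\gamma)\Bigr)
\geq\frac{3\gamma}4-\frac1m\geq\frac{5\gamma}{12}.
\]
By \eqref{eq:root},
\[
\Theta(G)-a\geq\frac{5a\gamma^2}{42\ell}
=\frac{5e^2\ell}{168a}\geq\frac{e^2}{34\rho}.\qedhere
\]
\end{proof}

The choice $\ell=1$ and $m=\lceil2a/e\rceil$ gives, in the same way,
\begin{equation}\label{eq:small-surplus}
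\liminf\frac{\Theta(G)-a}{e^2/(4a)}\geq1
\qquad\text{whenever }e/a\to0.
\end{equation}

\begin{remark}[A small example]
For the tuple $(3,2,2,0,1,1)$, the bound \eqref{eq:square} is just
$3^2$. Take $\ell=1$, $m=4$, and $r=0$. The omitted supports are
$\emptyset,\{1,4\},\{2,3\},\{1,2,3,4\}$, of total weight $25$. The
replacements add weight $40$, so $\alpha(G^4)\geq96>3^4$.
\end{remark}

\section{Unbalanced gadgets}\label{sec:unbalanced}

\begin{proof}[Proof of Theorem~\ref{thm:order}(b)]
By symmetry, assume $v\leq h$. Moving the points of $X^0$ into $X^+$
preserves \eqref{eq:relations}, so we may assume $o=0$ and $h=a-v$.

Use $n=2\ell$ positions, divided into a left and a right block of
length $\ell$. Give each position $z$ a list. It starts with the
positions preceding $z$ in its own block, and continues with the whole
other block in decreasing order. Include $B^n$ and the following
patterns with support $\{z\}$, again with $B$ in unspecified positions.
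\begin{enumerate}
\item The pattern with $X^+$ along the entire list. At $z$ it holds
$P^+$ if $z$ is in the left block, and $P^-$ otherwise.
\item For each $y$ on the list, the pattern that \textit{stops} at $y$:
it holds $X^-$ at $y$ and $X^+$ at all earlier entries. At $z$ it holds
$P^-$ if $z$ is in the left block, and $P^+$ otherwise.
\end{enumerate}

The pattern $B^n$ is confusable with none of the others. Two patterns
with the same support hold $X^+$ and $X^-$ at some common position. If
$z<z'$ lie in one block, then $z'$ is not on the list of $z$, and
\eqref{eq:supports} separates the patterns with these supports.

Now suppose that $w$ and $w'$ are confusable, with supports $\{i\}$ in
the left block and $\{j\}$ in the right block. By \eqref{eq:supports},
$j$ is a mark of $w$ and $i$ is a mark of $w'$. In particular, $w'$
holds $X^+$ at every position preceding $j$ in the right block, so $w$
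cannot stop at such a position. Thus $w$ stops at $j$ or does not stop.
Likewise, $w'$ stops at $i$ or does not stop. Hence
\[
(w_i,w_j)=(P^\sigma,X^\sigma),\qquad(w'_i,w'_j)=(X^\tau,P^{-\tau})
\]
for some signs $\sigma,\tau$. These pairs are never confusable, so the
family is independent.

Put $p=t/b$ and $q=v/a$. For $\ell=1$ the total weight is
$b^2+2ta=a^2+t^2$. If $q>1/14$, this already gives
$\Theta(G)-a\geq t^2/(3a)\geq t^2/(42v)$.

Assume $q\leq1/14$, and take $\ell=\lfloor1/(14q)\rfloor\geq1/(28q)$.
By \eqref{eq:scan}, a position with a list of length $K$ contributes
\[
b^np\Bigl(1+p\sum_{i=0}^{K-1}(h/b)^i\Bigr)
\geq b^n\bigl(p+p^2K(1-\ell q)\bigr),
\]
because $h/b\geq1-q$ and $K<2\ell$. The list lengths add up to
$3\ell^2-\ell=\binom n2+\ell^2$. Therefore
\[
\frac{W_n}{b^n}\geq1+np+\binom n2p^2+\ell^2p^2(1-3\ell q).
\]
By Taylor's theorem, the first three terms fall short of $(1+p)^n$ by
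at most $\frac43\ell^3p^3(1+p)^n$. Since $t\leq v$, we have
$p\leq3q/2$ and $(1+p)^{-n}=(1-t/a)^n\geq1-2\ell q$. Dividing by
$(1+p)^n=(a/b)^n$ gives
\[
\frac{W_n}{a^n}\geq
1+\ell^2p^2\bigl((1-3\ell q)(1-2\ell q)-2\ell q\bigr)
\geq1+\frac{\ell^2p^2}2.
\]
Here $\ell p\leq3/28$ and $p\geq t/a$. So \eqref{eq:root} yields
\[
\Theta(G)-a\geq0.99\,\frac{a\ell p^2}4
\geq\frac{0.99\,t^2}{112v}\geq\frac{t^2}{120v}.\qedhere
\]
\end{proof}

\section{The upper bound}\label{sec:upper}

We use the following formula of Lov\'asz~\cite[Theorem~5]{lovasz1979}.
The number $\vartheta(\Gamma)$ is the maximum of
$\sum_x\ip\psi{u_x}^2$ over unit vectors $\psi$ and $u_x$,
$x\in V(\Gamma)$, such that adjacent vertices receive orthogonal
vectors.

\begin{proposition}\label{prop:theta}
Let $\mu=t-\sqrt{t(t-e)}$. Then $\vartheta(\Gamma)\leq a+e$. If
$\mu<\min(h,v)$, then also
\[
\vartheta(\Gamma)\leq
a+\frac{\mu^2}4\Bigl(\frac1{h-\mu}+\frac1{v-\mu}\Bigr).
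\]
\end{proposition}

\begin{proof}
Take optimal vectors and put $w_x=\ip\psi{u_x}u_x$, so that
$\vartheta(\Gamma)=\sum_x|w_x|^2$. Let $\beta,\xi_0,\xi_+,\xi_-$ be
longest among the vectors $w_x$ on $B,X^0,X^+,X^-$, respectively, with
$\xi_0=0$ if $o=0$. Let $\pi_+,\pi_-$ be the vectors $w_x$ of a matched
pair that maximizes $|\pi_+|^2+|\pi_-|^2$. Define
\[
y=\psi-\beta,\qquad z=\psi-\pi_+-\pi_-,\qquad z_\pm=y-\xi_\pm.
\]
Each of these vectors is an orthogonal projection of $\psi$, so its
inner product with $\psi$ equals its squared length. Moreover,
\[
|\beta|^2=1-|y|^2,\qquad|\pi_+|^2+|\pi_-|^2=1-|z|^2,\qquad
|\xi_\pm|^2=|y|^2-|z_\pm|^2,
\]
and $|\xi_0|^2\leq|y|^2$. Consequently,
\begin{equation}\label{eq:theta}
\vartheta(\Gamma)-a\leq e|y|^2-t|z|^2-h|z_+|^2-v|z_-|^2.
\end{equation}
This proves the first bound.

Since $\ip{\xi_\pm}{\pi_\pm}=0$ and $|\pi_\pm-\psi/2|=1/2$,
\[
|y|^2=\ip y\psi=\ip yz+\sum_{\sigma=\pm}\ip{z_\sigma}{\pi_\sigma}
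\leq|y||z|+\frac12\sum_{\sigma=\pm}\bigl(|z_\sigma|^2+|z_\sigma|\bigr).
\]
The definition of $\mu$ gives $e=2\mu-\mu^2/t$, and so
\[
e|y|^2-t|z|^2
=2\mu\bigl(|y|^2-|y||z|\bigr)-\frac{(\mu|y|-t|z|)^2}t
\leq\mu\sum_{\sigma=\pm}\bigl(|z_\sigma|^2+|z_\sigma|\bigr).
\]
Substitute this in \eqref{eq:theta} and maximize over $|z_+|$ and
$|z_-|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}(c)]
If $\min(h,v)<3e/2$, use $\vartheta(\Gamma)\leq a+e$. Otherwise
$\mu\leq e\leq\frac23\min(h,v)$, and the second bound of
Proposition~\ref{prop:theta} gives the claim.
\end{proof}

\section{Many checksums at once}\label{sec:many}

To reach the leading constant, we cut each support into groups of
exactly $m$ positions and give each group its own checksum. The
checksum completes the group to a set of size $m+1$, as in the constant
weight codes of Graham and Sloane~\cite{graham1980}. Random offsets
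keep different groups from interfering.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We may assume $\varepsilon>1/(m+1)$. Put $p=t/b$, so that $p\to0$. Fix
$L>m$ and take $n=\lfloor L/p\rfloor$. Give a set
$S\subseteq\{1,\ldots,n\}$ the probability $t^{|S|}b^{n-|S|}/a^n$. Then
$K=|S|$ is binomial, with mean at most $L$ and tending to $L$. Put
$\kappa=\E\lfloor K/m\rfloor$.

\smallskip
\emph{Groups and checksums.}
Write $S=\{x_1<\cdots<x_K\}$, with $x_0=0$ and $x_{K+1}=n+1$. For
$1\leq g\leq\lfloor K/m\rfloor$, define the $g$-th \textit{group} and
its \textit{frame} by
\[
S_g=\{x_{(g-1)m+1},\ldots,x_{gm}\},\qquad
F_g(S)=(g,x_{(g-1)m},x_{gm+1}).
\]
For a frame $F=(g,u,u')$, let $J_F$ be the set of integers strictly
between $u$ and $u'$. Independently for every possible frame, choose a
uniform residue $r_F$ modulo $|J_F|$. For $F=F_g(S)$, let $y_g(S)$ be
the unique point of $J_F$ with
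\begin{equation}\label{eq:checksum}
y_g(S)+\sum_{x\in S_g}x\equiv r_F\pmod{|J_F|}.
\end{equation}
Let $Y(S)$ be the set of these points. For fixed $S$, they are
independent and uniform on their intervals.

\smallskip
\emph{Omitted supports.}
Omit every set of the form $S\cup Z$ with
$\emptyset\neq Z\subseteq Y(S)\setminus S$. Suppose that
$C=S\cup\{y_g(S)\}$ with $y_g(S)\notin S$. For each of the $m+1$ points
$z\in S_g\cup\{y_g(S)\}$, the set $C\setminus\{z\}$ has $g$-th frame
$F_g(S)$, and $y_g(C\setminus\{z\})=z$. Thus $C$ arises from at least
$m+1$ pairs $(S,g)$. Adding a point to a set multiplies its probability
by $p$. For $p\leq1$, the sets with $|Z|\geq2$ therefore have total
probability at most $p^2\E2^K\leq p^2\exp(L)$. So, for every choice of
residues,
\begin{equation}\label{eq:omitted}
\Pr(S\text{ is omitted})\leq\frac{p\kappa}{m+1}+p^2\exp(L).
\end{equation}

\smallskip
\emph{Regular supports.}
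Call $S$ \textit{regular} if the following conditions hold.
\begin{enumerate}
\item[(R1)] The points $y_g(S)$ are distinct and lie outside $S$.
\item[(R2)] Whenever $S'\subseteq S\cup Y(S)$ and
$y_g(S')\in S\setminus S'$, the set $S$ has a $g$-th group,
$y_g(S')\in S_g$, and $y_g(S)\in S'_g$.
\end{enumerate}
We claim that $S$ is regular with probability tending to one, over the
choice of $S$ and of the residues.

The probability that $K>K_0$, or that some gap $x_{i+1}-x_i$ is below
$\delta n$, is at most $L/K_0+\delta(L^2+2L)$. It suffices therefore to
fix $K_0$ and $\delta\in(0,1)$, and to prove the claim uniformly for
fixed sets $S$ with neither property. Each $y_i=y_i(S)$ is then uniform
on at least $\delta n$ points. With probability tending to one, all the
points $x_0,\ldots,x_{K+1},y_1,y_2,\ldots$ are at mutual distance more
than $\sqrt n$. This event implies (R1). We bound the probability that
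it holds while (R2) fails.

There are boundedly many ways to specify $g$, a point $z\in S$, and the
indices of the points $x_i,y_i$ that make up $S'$ and $S'_g$. Fix one,
and consider the event $y_g(S')=z\notin S'$. There are three cases.
\begin{enumerate}
\item The frame $F_g(S')$ is not a frame of $S$. Given the residues of
the frames of $S$, its residue is still uniform. Its interval has at
least $\sqrt n$ points, so this case has probability at most
$n^{-1/2}$.
\item We have $F_g(S')=F_g(S)=F$, and $S'_g$ contains some $y_i$ with
$i\neq g$. Condition on all $y_j$ with $j\neq i$, which determines
$r_F$. Since $y_i$ must lie in $J_F$, congruence \eqref{eq:checksum}
for $S'$ leaves at most one value for it. This case has probability at
most $1/(\delta n)$.
\item We have $F_g(S')=F_g(S)=F$, and $S'_g$ contains no such $y_i$.
As $S\cap J_F=S_g$, we get $z\in S_g$ and
$S'_g\subseteq(S_g\setminus\{z\})\cup\{y_g\}$. Both sides have $m$
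points, so $y_g\in S'_g$ and the conclusion of (R2) holds.
\end{enumerate}
A union bound proves the claim.

\smallskip
\emph{The code.}
Let $S$ be a support that is not omitted. If $S$ is not regular,
include only the pattern with $P^+$ on $S$ and $B$ elsewhere. If $S$ is
regular, include one pattern for each assignment of symbols from
$\{X^0,X^+,X^-\}$ to the points $y_g(S)$. Whenever $y_g(S)$ is a mark,
let the positions in $S_g$ follow it. Put $P^+$ on the rest of $S$ and
$B$ in all other positions.

Two patterns with the same support are separated at some $y_g(S)$.
Suppose that patterns with supports $S\neq S'$ are confusable. Neither
support contains the other, since by \eqref{eq:supports} the larger one
would have been omitted. So both patterns have marks, and both supports
are regular. A point of $S\setminus S'$ is a mark $y_g(S')$ of the
second pattern. By (R2), $y_g(S')\in S_g$ and $y_g(S)\in S'_g$. By (R1)
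and \eqref{eq:supports}, $y_g(S)$ is a mark of the first pattern. This
contradicts Lemma~\ref{lem:exchange}, so the family is independent.

\smallskip
\emph{The weight.}
Each retained support $S$ carries weight $t^Kb^{n-K}$, multiplied by
$(1+e/b)^{\lfloor K/m\rfloor}$ if $S$ is regular. Let $\eta$ be the
expectation of $K$ times the indicator that $S$ is omitted or not
regular. Since $\E K^2\leq L^2+L$, the Cauchy--Schwarz inequality gives
$\eta\to0$. Averaging over the residues and using \eqref{eq:omitted},
we obtain
\[
\frac{W_n}{a^n}\geq
1+p\Bigl(\frac et(\kappa-\eta)-\frac\kappa{m+1}-p\exp(L)\Bigr).
\]
We have $\liminf\kappa\geq L/m-1$, $np\to L$, and $p\sim t/a$. Thus
\eqref{eq:root} gives
\[
\liminf\frac{\Theta(G)-a}{t^2/a}\geq
\Bigl(\frac1m-\frac1L\Bigr)\Bigl(\varepsilon-\frac1{m+1}\Bigr).
\]
Let $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Proposition~\ref{prop:theta} bounds $\vartheta(\Gamma)-a$ by a quantity
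asymptotic to $\mu^2/a$, where $\mu/t\to1-\sqrt{1-\varepsilon}$. If
$\varepsilon=(2m+1)/(m+1)^2$, then
\[
\bigl(1-\sqrt{1-\varepsilon}\bigr)^2=\frac1{(m+1)^2}
=\frac1m\Bigl(\varepsilon-\frac1{m+1}\Bigr),
\]
so part (a) gives a matching lower bound. If $\varepsilon=0$, then
$\mu\sim e/2$, and the matching lower bound is
\eqref{eq:small-surplus}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pentagon}]
Name the five parts $X^+,P^+,P^-,X^-,B$. They satisfy
\eqref{eq:relations} with $a=2N+m^2$, $t=(m+1)^2$, $e=2m+1$, $o=0$, and
$h=v=N$, so the construction above applies. The graph is obtained from
the model graph by adding edges, which increases neither $\alpha$ nor
$\vartheta$, and $B\cup P^+$ remains independent.
\end{proof}

\begin{remark}[Intermediate ratios]
With $x=1-\sqrt{1-\varepsilon}>0$, the lower bound in
Theorem~\ref{thm:main}(a) equals
\[
x^2\Bigl(1-\frac{(m+1-1/x)^2}{m(m+1)}\Bigr).
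\]
Take $m+1$ to be an integer nearest to $1/x$. For every
$0<\varepsilon\leq3/4$, and $h/a,v/a\to1/2$, the codes then attain in
the limit at least $7/8$ of $\vartheta(\Gamma)-a$.
\end{remark}

\section{Products of fixed length}\label{sec:fixed}

Gao's product lemma~\cite[Lemma~4]{gao2026} combines two gadgets into a
gadget in the strong product with
\begin{align*}
a_{12}&=(a_1-t_1)(a_2-t_2)+t_1s_2+s_1t_2,&t_{12}&=t_1o_2+o_1t_2,\\
o_{12}&=o_1o_2+(s_1-o_1)(s_2-o_2),&s_{12}&=s_1s_2.
\end{align*}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
By induction, a product of $i$ copies of the gadget has
\[
s_i=a^i,\qquad o_i=a^i\Pr(N_i\text{ even}),\qquad
t_i=\lambda^{-1}ta^{i-1}\Pr(N_i\text{ odd}).
\]
The normalized excesses $D_i=M_i/a^i-1$ are therefore $O(p^2)$, where
now $p=t/a$, and they satisfy
\[
D_{i+j}=D_i+D_j+
\lambda^{-2}p^2\Pr(N_i\text{ odd})\Pr(N_j\text{ odd})+O(p^3).
\]
The difference
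$\lfloor(N+N')/2\rfloor-\lfloor N/2\rfloor-\lfloor N'/2\rfloor$ is one
when $N$ and $N'$ are both odd, and zero otherwise. This proves the
formula for $M_k$. Since $M_k\leq\alpha(\Gamma^k)=W_k$, it remains to
bound $W_k$ from above.

There are finitely many independent families in $\Gamma_0^k$, so we may
fix one. If $\lambda=1$, delete the symbol $X^0$ throughout. Let
$\omega$ be a random word whose letters are independently
$X^0,X^+,X^-$ with probabilities $1-\lambda,\lambda/2,\lambda/2$. A
pattern \textit{matches} $\omega$ if all its symbols from
$\{X^0,X^+,X^-\}$ agree with $\omega$. For
$A\subseteq\{1,\ldots,k\}$, let $z(A)$ be the expected number of
patterns in the family that match $\omega$, have support inside $A$,
and hold no $B$ in $A$. The weight of the family, divided by $a^k$, is
\begin{equation}\label{eq:polynomial}
\sum_Ap^{|A|}(1-p)^{k-|A|}z(A).
\end{equation}

\smallskip
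\emph{Orders zero and one.}
Two patterns with empty support that match $\omega$ are confusable, so
$z(\emptyset)\leq1$. If the inequality is strict, then
\eqref{eq:polynomial} is below one for small $p$, and we are done.
Assume therefore that every $\omega$ matches exactly one pattern with
empty support. Let $U_i$ be the set of $\omega$ for which this pattern
holds $B$ at $i$. Membership in $U_i$ does not depend on $\omega_i$.

Likewise, at most one pattern $w$ with support $\{i\}$ matches
$\omega$. If there is one, then $\omega\in U_i$. Indeed, if
$w_i=P^\sigma$, change $\omega_i$ to $X^\sigma$. The pattern with empty
support that matches the new word is confusable with $w$ unless it
holds $B$ at $i$. Hence $z(\{i\})\leq1$, and as before we may assume
equality for all $i$. Each $\omega\in U_i$ then matches exactly one
pattern $w^i(\omega)$ with support $\{i\}$, and this pattern does not
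depend on $\omega_i$. Now \eqref{eq:polynomial} equals
\begin{equation}\label{eq:second}
1+p^2\sum_{i<j}\bigl(z(\{i,j\})-1\bigr)+O(p^3).
\end{equation}

\smallskip
\emph{Order two.}
Put $c_i(\omega)=\sigma\tau$ if $\omega\in U_i$, $\omega_i=X^\sigma$,
and $w^i(\omega)$ holds $P^\tau$ at $i$. Put $c_i(\omega)=0$ in all
other cases. We claim that
\begin{equation}\label{eq:correlation}
z(\{i,j\})-1\leq-\lambda^{-2}\,\E[c_ic_j].
\end{equation}

Condition on the letters of $\omega$ outside $\{i,j\}$. Consider the
patterns whose symbols outside $\{i,j\}$ all equal $B$ or agree with
$\omega$. Their restrictions to $(i,j)$ are pairwise nonconfusable. We
name the types of these restrictions by dropping superscripts. Let
$x,x_i,x_j$ be the conditional probabilities that $\omega$ matches a
restriction of type $XX,PX,XP$, respectively. The conditional value $z$
of $z(\{i,j\})$ is $x+x_i+x_j$, plus one if type $PP$ occurs.

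Suppose first that $BB$ does not occur. Types $BX$ and $XB$ are
confusable, so by symmetry we may assume that $XB$ does not occur
either. Then $\omega\notin U_j$ throughout, so $c_j=0$ and $x_j=0$.
Also $x=1-\Pr(U_i)$ and $x_i\leq\Pr(U_i)$. If a restriction
$(P^\sigma,P^\tau)$ occurs, then $(X^\sigma,X^\tau)$ matches no
restriction of type $XX$ or $PX$. It must then lie in $U_i$ and match
one of type $PB$, which forces $x=x_i=0$. In either event $z\leq1$.

Suppose next that $BB$ occurs. Then $x=0$ and $\omega\in U_i\cap U_j$
throughout. We have $x_i=0$ if type $PB$ occurs and $x_i=1$ otherwise,
and similarly for $x_j$. Type $PP$ can occur only if $x_i=x_j=0$. If
$x_i=0$, then $z\leq1$. In this case $c_i$ does not depend on
$\omega_j$, while $c_j$ changes sign with $\omega_j$, so the
conditional mean of $c_ic_j$ is zero. The case $x_j=0$ is symmetric.

Finally, let $x_i=x_j=1$, so that $z=2$. Among the four values
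$(X^\sigma,X^\tau)$ of $(\omega_i,\omega_j)$, each of $c_i,c_j$ equals
$1$ at two and $-1$ at two. They are never both $1$, because
$(P^\sigma,X^\tau)$ and $(X^\sigma,P^\tau)$ are confusable. So
$c_ic_j=-1$ at all four values, and its conditional mean is
$-\lambda^2$. This proves \eqref{eq:correlation}.

Let $N'$ be the number of nonzero $c_i$. Then $(\sum_ic_i)^2\geq1$ when
$N'$ is odd, and therefore
\[
-\sum_{i<j}c_ic_j=\frac12\Bigl(N'-\Bigl(\sum_ic_i\Bigr)^2\Bigr)
\leq\lfloor N'/2\rfloor.
\]
Since $N'$ is at most the number of letters $X^\pm$ in $\omega$, which
is distributed as $N_k$, equations \eqref{eq:second} and
\eqref{eq:correlation} give the required bound.
\end{proof}

\section{Remaining cases}

Theorem~\ref{thm:order} leaves the order of the gain open when $s<a$
and $h,v$ have different orders of magnitude. The leading constant is
also open in Gao's own regime. For $s=a$, $h=v=a/2$, and $t/a\to0$, our
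bounds place $\Theta(\Gamma)-a$ asymptotically between $t^2/(2a)$ and
$t^2/a$. Theorem~\ref{thm:fixed} shows that codes of bounded length
cannot improve the constant $1/2$. Its error term is not uniform in
$k$, so it gives no upper bound on the capacity itself.

\section*{Statement on the use of large language models}

This note, including its proofs, was written by a large language model.
No proof depends on a computer calculation.

\end{document}
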